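# On the Complexity of Robust MDPs with $L_1$ and $L_\infty$ Uncertainty Sets and Arbitrary Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust Markov decision process (RMDP), an agent minimizes a discounted cost while an adversary picks each transition distribution from an uncertainty set. The known strongly polynomial algorithms for RMDPs with $L_1$ and $L_\infty$ sets need a constant discount factor. We study arbitrary discount factors in two standard settings: balls of a common radius in the full simplex, and balls of arbitrary radii in a model with a fail state. For $n$ states, we prove the following.

(a) In both settings, an $L_1$ RMDP is solved exactly by solving at most $3n$ ordinary MDPs, whatever the discount factor. For $L_\infty$ sets, $O(n^3\log n)$ MDPs suffice. These RMDPs are therefore strongly polynomially equivalent to MDPs. The recently announced strongly polynomial algorithm for linear programming then solves them in strongly polynomial time for every discount factor.

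(b) For a constant discount factor, policy iteration on robust Markov chains takes $\Theta(n)$ iterations in the worst case. The upper bound holds for all submodular uncertainty sets, which include all $L_1$ and $L_\infty$ balls.

(c) For unequal positive radii in the full simplex, the number of MDPs needed is polynomial in $n$ and in the logarithm of the ratio of the radii.

## 1 Introduction

**Robust Markov decision processes.** The transition probabilities of a Markov decision process (MDP) are usually estimates. An RMDP replaces each estimate by a set of distributions and judges a policy by its worst case over these sets [Iye05, NE05]. We consider the $(s,a)$-rectangular model, in which the adversary chooses separately at each state-action pair. An RMDP with one action is a robust Markov chain (RMC).

**The discount factor.** A basic question is how much harder an RMDP is to solve exactly than an MDP. For $L_1$ and $L_\infty$ sets and a constant discount factor $\gamma$, both problems are strongly polynomial. The bounds grow with the horizon $1/(1-\gamma)$, so they say little when $\gamma$ is close to $1$. For policy iteration on the agent's side this is unavoidable, since it can take exponentially many steps even without uncertainty [Fea10, HDJ12]. We show that policy iteration on the adversary's side behaves very differently.

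**Uncertainty sets and motivation.** Two settings are common in robust reinforcement learning. In the first, each uncertainty set consists of all distributions within distance $\delta$ of the nominal one [SLW+23]. In the second, there is an absorbing worst state, called a fail state, to which the adversary may divert probability [PXKG22]. Our main theorem covers both.

**Previous computational results.** For a constant discount factor, policy iteration is strongly polynomial for MDPs [Ye11], turn-based stochastic games [HMZ13], and $L_\infty$ RMDPs [ACG+26]. Our starting point is the work of Asadi, Chatterjee, Montaseri and Shafiee [ACMS26]. For a constant discount factor, they reduce RMDPs to RMCs and bound policy iteration on $L_1$ and $L_\infty$ RMCs by $O(n^3\log^2 n)$ iterations. They ask for lower bounds and for other classes of sets. Zhong and Ye [ZY26] improve the operation counts and add interval, weighted $L_1$ and Wasserstein sets, again for a fixed discount factor.

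When $\gamma$ is part of the input, polyhedral RMCs are linear programs [SP26a]. Polyhedral RMDPs can be solved in polynomial time [SP26b], using a fixed-point algorithm for max-norm contractions due to OpenAI. That bound depends on the bit-length of the data. A recent preprint announces a strongly polynomial algorithm for linear programming [LP26]. This covers MDPs and polyhedral RMCs. It does not directly cover RMDPs, because the size of their linear programming representation in [ZY26] grows with $1/(1-\gamma)$.

**Our contributions.** First, we bound adversary policy iteration for all submodular uncertainty sets (Theorem 1). For a constant discount factor the bound is $O(n)$, which is optimal. Second, and this is the main result, we obtain bounds that depend on $n$ alone in the two settings above (Theorem 2). For $L_1$ sets the bound is $3n$. Third, for the remaining $L_1$ and $L_\infty$ models we obtain bounds that are polylogarithmic in the horizon or in the ratio of the radii (Theorem 3).

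**Technical contributions.** The proofs rest on three ideas.

1. We measure the horizon by the number of steps whose outcome the adversary can change. We call this its *influence* $H$, and show that each iteration multiplies the error by at most $H/(1+H)$.
2. We charge iterations to the $n-1$ gaps between consecutive optimal values. These gaps are shared by all state-action pairs, so no count of the binary scales of probabilities is needed.
3. Probability that the adversary sends to the worst state acts as additional discounting. For $L_1$ balls this discounting is at least as large as the adversary's remaining freedom, which gives $H\le 1$.

**Related works.** The prefix-maximizing property of greedy distributions and the summation by parts that we use are taken from the analysis in [ACMS26]. They go back to Edmonds' greedy algorithm [Edm70]. Our Algorithm 1 is the Hoffman–Karp scheme [HK66] applied to the adversary. Orders of states index the adversary's choices in [GLD00] and the players' strategies in [GH08]. Convergence rates for policy iteration in terms of the distance between transition matrices go back to [PB79].

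The worst case over an $L_1$ ball is known to be a mixture of a maximum and a conditional value-at-risk [JG18]. Turning a forced return to one state into discounting is classical [Ros68, AG13], and a related span bound for $L_1$ sets appears in [SLW+23]. By themselves, these facts replace $1/(1-\gamma)$ by a quantity of order $1/\delta$, which is still unbounded. Our main bounds depend on neither.

## 2 Preliminaries

**Notation.** Let $S=\{1,\dots,n\}$ and let $\Delta(S)$ be the set of distributions on $S$. For a vector $q$ and $U\subseteq S$, put $q(U)=\sum_{s\in U}q_s$. We write $\mathbf e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $x^+$ for the positive part of $x$. Vector inequalities are componentwise. The norm $\|\cdot\|$ is the maximum norm, and $\operatorname{sp}(v)=\max_s v_s-\min_s v_s$.

**Robust Markov decision processes.** An RMDP $\mathcal R$ has states $S$, a set of $m$ actions, costs $c(s,a)$, non-empty compact sets $\mathcal P_{sa}\subseteq\Delta(S)$, and a discount factor $\gamma\in[0,1)$. It is an MDP if all these sets are singletons, and an RMC if $m=1$.

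**Values.** The robust Bellman operator is
$$(Tv)_s=\min_a\Big\{c(s,a)+\gamma\max_{q\in\mathcal P_{sa}}q^\top v\Big\}.$$
It is a monotone contraction, and its fixed point $v^\star$ is the value vector. The minimizers and maximizers at $v^\star$ form optimal positional policies [Iye05, NE05]. Iterating $T$ shows that $v\le Tv$ implies $v\le v^\star$.

**Orders.** An *order* $\pi$ lists all the states. A *prefix* of $\pi$ is the set of its first $i$ states, for some $i$. The order $\operatorname{sort}(v)$ lists the states by decreasing $v_s$, with ties broken by increasing index.

**Definition 1.** A compact set $\mathcal P\subseteq\Delta(S)$ is *submodular* if, for every order $\pi$, some $q^\pi\in\mathcal P$ satisfies
$$q^\pi(U)=\max_{q\in\mathcal P}q(U)\qquad\text{for every prefix $U$ of $\pi$.}$$
These equations determine $q^\pi$, which we call the *greedy distribution*. An RMDP is submodular if all its uncertainty sets are.

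Every base polytope of a submodular function that lies in $\Delta(S)$ has this property [Edm70]. Examples include interval sets and the sets that represent spectral risk measures. Such a set may have exponentially many facets, and we access it only through its greedy distributions.

For a submodular RMDP, let $\mathcal R_\pi$ be the MDP with transitions $q^\pi_{sa}$. We write $T_\pi$ for its Bellman operator and $v^\pi$ for its value vector.

**Definition 2.** Let $d_{sa}=\max_{q,q'\in\mathcal P_{sa}}\frac12\|q-q'\|_1$. The *influence* of the adversary is
$$H=\max_{s,a}\frac{\gamma\,d_{sa}}{1-\gamma}.$$

In particular, $H\le\gamma/(1-\gamma)$.

**Problem statement.** The discount factor is part of the input.

> **Problem DiscRMDP.** Given an RMDP, output $v^\star$ and an optimal positional policy for each player.

Problems DiscMDP and DiscRMC are its restrictions to MDPs and RMCs. Optimal policies are read off from $v^\star$, so we only discuss computing $v^\star$.

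## 3 Overview of Results

### 3.1 Complexity Definitions

**Strongly polynomial algorithms and reductions.** An algorithm is *strongly polynomial* if it uses $\operatorname{poly}(n,m)$ arithmetic operations and comparisons, on numbers whose bit-length is polynomial in that of the input. A *strongly polynomial reduction* is such an algorithm that may also make $\operatorname{poly}(n,m)$ calls to a solver for another problem.

### 3.2 Main Results

> **Algorithm 1: Adversary policy iteration**
>
> 1. Set $\pi^0=(1,\dots,n)$.
> 2. For $t=0,1,2,\dots$:
>    - Solve the MDP $\mathcal R_{\pi^t}$ and let $v^t$ be its value vector.
>    - Set $\pi^{t+1}=\operatorname{sort}(v^t)$.
>    - If $\pi^{t+1}=\pi^t$, return $v^t$.

Each iteration solves one MDP. On an RMC this is one linear system, and Algorithm 1 is the algorithm RMC-PI of [ACMS26] started from a greedy policy, up to the stopping test. Our upper bounds hold for RMC-PI from an arbitrary initial policy with one extra iteration.

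**Theorem 1.** *On a submodular RMDP with influence $H$, Algorithm 1 returns $v^\star$ within $O\big(n(1+H)\log(2+H)\big)$ iterations, and within $3n$ iterations if $H\le1$. For a constant discount factor it therefore takes $O(n)$ iterations. For every $\gamma\in(0,1)$ and $n\ge3$, there are $L_1$ and $L_\infty$ RMCs on which it takes at least $n$ iterations.*

Here, as in [ACMS26], an $L_p$ RMDP has the sets
$$\mathcal P_{sa}=\{q\in\Delta(\mathrm{Succ}(s,a)):\|q-\hat p_{sa}\|_p\le\delta_{sa}\},$$
where $\mathrm{Succ}(s,a)\subseteq S$ and $\hat p_{sa}\in\Delta(\mathrm{Succ}(s,a))$. We assume $0\le\delta_{sa}\le2$, since a larger radius gives the same set. For $p\in\{1,\infty\}$ these sets are submodular (Lemma 2).

**Assumption 1.** At least one of the following holds.

- **(U) Common radius.** $\mathrm{Succ}(s,a)=S$ and $\delta_{sa}=\delta$ for all $(s,a)$.
- **(F) Fail state.** State $1$ belongs to every successor set. For all $a$, we have $\mathrm{Succ}(1,a)=\{1\}$, and $c(1,a)$ equals the largest cost in the model. The radii and successor sets are otherwise arbitrary.

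In both cases nominal probabilities may be zero, and the radii are part of the input.

**Theorem 2 (main result).** *Under Assumption 1, the following hold for every $\gamma\in[0,1)$.*

1. *For $L_1$ sets, Algorithm 1 returns $v^\star$ within $3n$ iterations. For all $\gamma\in(0,1)$, $\delta\in(0,2)$ and $n\ge3$, some RMC satisfying (U) needs at least $n$ iterations.*
2. *For $L_\infty$ sets, $v^\star$ can be computed by solving $O(n^3\log n)$ MDPs with $n$ states and $m$ actions.*

*For both norms, DiscRMDP and DiscMDP are equivalent under strongly polynomial reductions, and DiscRMC has a strongly polynomial algorithm.*

**Theorem 3.** *Given a submodular RMDP and a number $K\ge H$, the vector $v^\star$ can be computed by solving $\operatorname{poly}(n,\log(2+K))$ MDPs with at most $n+1$ states. The computation uses $\operatorname{poly}(n,m,\log(2+K))$ further operations and greedy distributions. For $L_1$ and $L_\infty$ sets, all numbers have polynomial bit-length, and the bounds hold with*

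1. *$K=1/(1-\gamma)$, for arbitrary successor sets and radii;*
2. *$K=\max\delta_{sa}/\min\delta_{sa}$, for every discount factor, if all successor sets equal $S$ and all radii are positive.*

An MDP is a linear program [Put94], which gives the following consequence.

**Corollary 1.** *Suppose that linear programming has a strongly polynomial algorithm, as announced in [LP26]. Then DiscRMDP with $L_1$ or $L_\infty$ sets has a strongly polynomial algorithm under Assumption 1, with the discount factor part of the input. The same holds in both cases of Theorem 3 when $\log K$ is bounded by a fixed polynomial in $n$ and $m$.*

| Model | Uncertainty sets | Discount factor | Bound | Reference |
|---|---|---|---|---|
| RMC | $L_\infty$ | constant | $O(n^4\log^2n)$ | [ACG+26] |
| RMC | $L_1$, $L_\infty$ | constant | $O(n^3\log^2n)$ | [ACMS26] |
| RMC, RMDP | submodular | constant | $\Theta(n)$ | **Theorem 1** |
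| RMC, RMDP | $L_1$, Assumption 1 | arbitrary | $3n$ | **Theorem 2** |
| RMC, RMDP | $L_\infty$, Assumption 1 | arbitrary | $O(n^3\log n)$ | **Theorem 2** |

*Table 1: Number of linear systems (for RMCs) or ordinary MDPs (for RMDPs) solved. The fixed-discount bounds of the first two rows are also improved in [ZY26].*

**Significance.** Under Assumption 1, robustness against $L_1$ perturbations costs at most $3n$ ordinary MDP solves, however long the horizon and however small the radius. Any exact MDP solver can be used. Evaluating a fixed policy takes $O(n^4)$ arithmetic operations. Theorem 1 settles the worst-case order of RMC-PI for a constant discount factor, and it addresses the questions in [ACMS26] on lower bounds and on other uncertainty sets. Theorems 1 and 2 are elementary and use neither [LP26] nor the contraction algorithm.

## 4 Overview of Theorem 1: A Linear Bound for Submodular Sets

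Let $\varepsilon_t=\|v^\star-v^t\|$. The proof, given in Appendix A, combines two inequalities.

**Contraction.** The current and the optimal distribution at a pair $(s,a)$ agree on all but $d_{sa}$ of their mass. The MDP solver treats the common mass exactly, so only the rest carries the old error. This gives $\varepsilon_{t+1}\le\frac{H}{1+H}\varepsilon_t$.

**Gaps.** Let $g_1,\dots,g_{n-1}$ be the differences between consecutive entries of the sorted vector $v^\star$. If $g_i>\varepsilon_t$, then $v^t$ places every state on the correct side of this gap. The greedy distribution then loses nothing across it. Hence $\varepsilon_{t+1}\le H\sum_{g_i\le\varepsilon_t}g_i$.

**Counting.** By the second inequality, the error drops to the scale of the gaps below it. By the first, it cannot stay near any one gap for long. A fractional charging argument assigns $O((1+H)\log(2+H))$ iterations to each gap, and at most three if $H\le1$.

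## 5 Overview of Theorem 2: Removing the Discount Factor

The proof is given in Appendix B.

**$L_1$ sets.** Put $\eta=\delta/2$. The greedy adversary removes mass $\eta$ from the lowest-valued states and puts it on the highest-valued state. Under (U), this second step adds the same number to every Bellman equation, so it does not affect the order of the values. We may therefore delete the moved mass. The resulting RMDP has discount factor $\gamma(1-\eta)$ and influence at most
$$\frac{\gamma\eta}{1-\gamma+\gamma\eta}\le1 .$$
Algorithm 1 visits the same orders on both RMDPs. Under (F), we normalize the fail state to have value zero, and the deletion is then valid for unequal radii as well.

**$L_\infty$ sets.** Several states can now receive mass. We guess the highest-valued state and require the adversary to give it as much mass as possible. The same deletion then leaves influence at most $4n$.

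## 6 Overview of Theorem 3: Polylogarithmic Dependence on the Influence

The gap inequality holds for any approximation of $v^\star$, however it was found. We construct a contraction with fixed point $v^\star$ and rate $nH/(1+nH)$ that is evaluated by solving one MDP. The polynomial-time algorithm for contractions then reduces the error by a factor of order $nH$. One step of Algorithm 1 from the new point passes at least one gap, so $n$ rounds suffice. Appendix C gives the details.

## 7 Conclusion and Limitations

In two standard settings, $L_1$ and $L_\infty$ RMDPs are strongly polynomially equivalent to ordinary MDPs for all discount factors. Three limitations remain. First, for unequal radii and no fail state, our discount-free bound still depends on the logarithm of the ratio of the radii. Second, for arbitrary successor sets it depends on the logarithm of the horizon. That model contains turn-based stochastic games [ACG+26], so removing the dependence would give a strongly polynomial reduction from these games to MDPs. Third, for $L_\infty$ sets under (U) we analyze a modification of policy iteration, and we do not know whether Algorithm 1 itself has a polynomial discount-free bound.

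## A Proof of Theorem 1: A Linear Bound for Submodular Sets

For use in Appendix B, we prove the upper bounds in slightly greater generality. The initial order may be arbitrary. Each pair may also have its own discount factor $\gamma_{sa}\in[0,1)$, in which case $H=\max_{s,a}\gamma_{sa}d_{sa}/(1-\gamma_{sa})$. The operators $T$ and $T_\pi$ remain monotone contractions.

### A.1 Greedy Distributions

Let $\operatorname{sort}(v)=(s_1,\dots,s_n)$ and $U_i=\{s_1,\dots,s_i\}$. Summation by parts gives, for every distribution $q$,
$$q^\top v=v_{s_n}+\sum_{i=1}^{n-1}q(U_i)\,(v_{s_i}-v_{s_{i+1}}).\tag{1}$$

**Lemma 1.** *In a submodular RMDP, $T_\pi v\le Tv$ for all $\pi$ and $v$, with equality if $\pi=\operatorname{sort}(v)$.*

*Proof.* The inequality holds because $q^\pi_{sa}\in\mathcal P_{sa}$. In (1), the coefficient of each $q(U_i)$ is non-negative, and the greedy distribution for $\operatorname{sort}(v)$ maximizes every $q(U_i)$. This gives equality. ∎

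**Lemma 2.** *Non-empty interval sets $\{q\in\Delta(S):\ell\le q\le h\}$, $L_\infty$ balls and $L_1$ balls are submodular. Their greedy distributions can be computed with $O(n)$ operations.*

*Proof.* For an interval set we may assume $\ell\ge0$. Start from $\ell$ and raise the coordinates to their upper bounds in the order $\pi$, stopping when the total is $1$. Each prefix $U$ receives mass $\min\{h(U),1-\ell(S\setminus U)\}$, and no member of the set gives it more. An $L_\infty$ ball is an interval set.

Now take an $L_1$ ball with center $\hat p$, radius $2\eta\le2$ and successor set $X$. Let $j$ be the first state of $X$ in $\pi$. Define $x^\pi$ by
$$x^\pi(U)=\min\{1-\eta,\hat p(U)\}\qquad\text{for every prefix $U$ of $\pi$.}\tag{2}$$
Then $0\le x^\pi\le\hat p$ and $x^\pi(S)=1-\eta$. Hence
$$q^\pi=x^\pi+\eta\,\mathbf e_j\tag{3}$$
is a distribution on $X$ within $L_1$ distance $2\eta$ of $\hat p$. A prefix $U$ that meets $X$ contains $j$, so it receives mass $\min\{1,\hat p(U)+\eta\}$. No member of the ball gives it more. A prefix that misses $X$ has mass zero under every member of the ball. ∎

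### A.2 Two Bounds on the Error

We continue the sequences $\pi^t$ and $v^t$ past the stopping test. Put $\pi^\star=\operatorname{sort}(v^\star)$ and $\varepsilon_t=\|v^\star-v^t\|$.

**Lemma 3.** *We have $v^\pi\le v^\star$ for every $\pi$, and $v^t\le v^{t+1}$ for every $t$. Moreover, $v^{\pi^\star}=v^\star$, and $\operatorname{sort}(v^\pi)=\pi$ implies $v^\pi=v^\star$.*

*Proof.* We use Lemma 1 throughout. From $v^\pi=T_\pi v^\pi\le Tv^\pi$ we get $v^\pi\le v^\star$. From $v^t\le Tv^t=T_{\pi^{t+1}}v^t$ we get $v^t\le v^{t+1}$. Next, $T_{\pi^\star}v^\star=Tv^\star=v^\star$. Finally, if $\operatorname{sort}(v^\pi)=\pi$, then $Tv^\pi=T_\pi v^\pi=v^\pi$. ∎

In particular, Algorithm 1 is correct when it stops.

**Lemma 4.** *Let $\pi$ be an order and $z=v^\star-v^\pi$. There is a pair $(s,a)$ such that, with $q=q^\pi_{sa}$ and $q^\star=q^{\pi^\star}_{sa}$,*
$$\|z\|\le\gamma_{sa}\,q^\top z+\gamma_{sa}\,(q^\star-q)^\top v^\star.\tag{4}$$

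*Proof.* Since $z\ge0$, some state $s$ has $z_s=\|z\|$. Let $a$ be an optimal action at $s$ in $\mathcal R_\pi$. Then
$$v^\pi_s=c(s,a)+\gamma_{sa}q^\top v^\pi,\qquad v^\star_s\le c(s,a)+\gamma_{sa}q^{\star\top}v^\star .$$
Subtracting gives (4). ∎

**Lemma 5 (contraction).** *For all $t$, we have $\varepsilon_{t+1}\le\beta\varepsilon_t$, where $\beta=H/(1+H)$.*

*Proof.* Write $z^t=v^\star-v^t$ and apply Lemma 4 to $\pi^{t+1}$. Put $x=(q^\star-q)^+$ and $y=(q-q^\star)^+$. These two vectors have the same total mass $\alpha\le d_{sa}$.

Since $q$ is greedy for $v^t$, we have $(q^\star-q)^\top v^t\le0$. Using also $z^t\ge z^{t+1}$, we get
$$(q^\star-q)^\top v^\star\le(x-y)^\top z^t\le x^\top z^t-y^\top z^{t+1}.$$
The vector $q-y$ is non-negative and has mass $1-\alpha$. So (4) gives
$$\varepsilon_{t+1}\le\gamma_{sa}(q-y)^\top z^{t+1}+\gamma_{sa}x^\top z^t\le\gamma_{sa}(1-\alpha)\varepsilon_{t+1}+\gamma_{sa}\alpha\,\varepsilon_t .$$
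Thus $\varepsilon_{t+1}\le\frac{\kappa}{1+\kappa}\varepsilon_t$, where $\kappa=\gamma_{sa}\alpha/(1-\gamma_{sa})\le H$. ∎

From now on, write $\pi^\star=(s_1,\dots,s_n)$ and $U_i=\{s_1,\dots,s_i\}$. Define the *gaps* and their truncated sum by
$$g_i=v^\star_{s_i}-v^\star_{s_{i+1}}\quad(1\le i<n),\qquad G(r)=\sum_{i:\,g_i\le r}g_i .$$

**Lemma 6 (gap bound).** *For every $v\in\mathbb R^n$ and $\pi=\operatorname{sort}(v)$,*
$$\|v^\star-v^\pi\|\le H\cdot G\big(\operatorname{sp}(v^\star-v)\big).$$

*Proof.* Put $r=\operatorname{sp}(v^\star-v)$ and apply Lemma 4 to $\pi$.

Suppose $g_i>r$. For $j\in U_i$ and $k\notin U_i$,
$$v_j-v_k\ge v^\star_j-v^\star_k-r\ge g_i-r>0 .$$
So $U_i$ is a prefix of both $\pi$ and $\pi^\star$, and $q(U_i)=q^\star(U_i)$ by Definition 1.

For every other $i$, we have $q^\star(U_i)-q(U_i)\le d_{sa}$. By (1),
$$(q^\star-q)^\top v^\star=\sum_{i<n}\big(q^\star(U_i)-q(U_i)\big)g_i\le d_{sa}G(r).$$
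Since $q^\top z\le\|z\|$, inequality (4) gives $(1-\gamma_{sa})\|z\|\le\gamma_{sa}d_{sa}G(r)$. ∎

### A.3 Counting the Iterations

**Lemma 7.** *The number $N$ of indices $t\ge0$ with $\varepsilon_{t+1}>0$ is at most $(n-1)W$, where*
$$W=1+\sum_{k\ge0}\min\{1,H\beta^k\}.$$

*Proof.* If $H=0$, then $N=0$ by Lemma 5. Assume $H>0$.

Since $v^t\le v^\star$, we have $\operatorname{sp}(v^\star-v^t)\le\varepsilon_t$. Lemma 6 gives $\varepsilon_{t+1}\le H\,G(\varepsilon_t)$. For each $t$ with $\varepsilon_{t+1}>0$ and each $i$ with $0<g_i\le\varepsilon_t$, charge
$$\min\{1,\;Hg_i/\varepsilon_{t+1}\}$$
to gap $i$. The numbers $Hg_i/\varepsilon_{t+1}$ sum to at least $1$, so each such $t$ distributes a total charge of at least $1$.

Fix a gap $i$ that receives some charge. The errors decrease to zero, so there is a last index $t_i$ with $\varepsilon_{t_i}\ge g_i$. No later index charges this gap, and $t_i$ charges it at most $1$. For $t=t_i-1-k$ with $k\ge0$, Lemma 5 gives
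$$\varepsilon_{t+1}\ge\beta^{-k}\varepsilon_{t_i}\ge\beta^{-k}g_i .$$
So this $t$ charges at most $\min\{1,H\beta^k\}$. Each gap therefore receives at most $W$ in total. ∎

### A.4 The Lower Bound

**Lemma 8.** *Let $\gamma\in(0,1)$, $0\le\ell<h\le1$ and $k=n-2\ge1$. Consider an RMC with states $\bot,y_0,\dots,y_k$, where $\bot$ is state $1$. The states $\bot$ and $y_0$ move to $\bot$. For $i\ge1$, the state $y_i$ moves to $y_{i-1}$ with a probability chosen in $[\ell,h]$, and otherwise to $\bot$. For suitable costs, Algorithm 1 takes at least $n$ iterations.*

*Proof.* Choose $0<\theta<\gamma(h-\ell)$ and set
$$c(\bot)=0,\qquad c(y_0)=1,\qquad c(y_i)=\theta^i-\gamma h\theta^{i-1}\quad(i\ge1).$$
The greedy distribution at $y_i$ uses probability $h$ if $y_{i-1}$ precedes $\bot$, and $\ell$ otherwise. The value of $\bot$ is always $0$.

We claim that, for $0\le t\le k+1$, the states preceding $\bot$ in $\pi^t$ are exactly $y_0,\dots,y_{t-1}$. This holds for $t=0$. Suppose it holds for some $t\le k$. Then $y_1,\dots,y_t$ use $h$, so $v^t(y_i)=\theta^i>0$ for $i\le t$. The states $y_i$ with $i>t$ use $\ell$. By induction on $i$ we have $v^t(y_{i-1})\le\theta^{i-1}$, and so
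$$v^t(y_i)\le\theta^i-\gamma(h-\ell)\theta^{i-1}<0 .$$
This proves the claim for $t+1$.

Hence $\pi^0,\dots,\pi^{k+1}$ are distinct, and the algorithm performs at least $k+2=n$ iterations. ∎

*Proof of Theorem 1.* The errors are non-increasing, so $v^{N+1}=v^\star$ with $N$ as in Lemma 7. By Lemma 3, $\pi^{N+2}=\pi^{N+3}=\pi^\star$. The algorithm therefore performs at most $N+3\le(n-1)W+3$ iterations.

If $H\le1$, then $W\le1+H/(1-\beta)=1+H(1+H)\le3$. This gives the bound $3n$.

If $H>1$, put $k_0=\lceil(1+H)\ln H\rceil$. Since $\beta\le e^{-1/(1+H)}$, we have $H\beta^{k_0}\le1$. Hence
$$W\le1+k_0+\frac1{1-\beta}\le3+H+(1+H)\ln H .$$

On two successors, the interval $[\ell,h]$ is both an $L_1$ ball and an $L_\infty$ ball around its midpoint. The lower bound thus follows from Lemma 8. ∎

## B Proof of Theorem 2: Removing the Discount Factor

Under (F), subtract the cost of the fail state from all costs. This shifts every value vector by a constant and changes no order. Afterwards, $v^\pi\le0$ and $v^\pi_1=0$ for all $\pi$. Ties are broken by index, so every order in the run of Algorithm 1 begins with state $1$.

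### B.1 Deleting the Mass Sent to the Worst State

**Lemma 9.** *Let $\mathcal R$ and $\mathcal R'$ be submodular RMDPs with the same states, actions and costs. Suppose that $\mathcal R$ has discount factor $\gamma$ and that $\mathcal R'$ has discount factors $\gamma'_{sa}=\gamma(1-\eta_{sa})$, where $\eta_{sa}\in[0,1]$. Let $\pi$ be an order with first state $j$, and suppose that the greedy distributions satisfy*
$$q^\pi_{sa}=(1-\eta_{sa})\,q'^{\,\pi}_{sa}+\eta_{sa}\mathbf e_j\qquad\text{for all }(s,a).\tag{5}$$
*Let $w$ be the value vector of $\mathcal R'_\pi$.*

1. *If $\eta_{sa}=\eta$ for all pairs, then $v^\pi=w+\frac{\gamma\eta}{1-\gamma}w_j\mathbf 1$.*
2. *If $v^\pi_j=0$, then $v^\pi=w$.*

*Proof.* In the first case, (5) gives, for every real $\lambda$,
$$T_\pi(w+\lambda\mathbf 1)=T_\pi w+\gamma\lambda\mathbf 1=T'_\pi w+(\gamma\eta w_j+\gamma\lambda)\mathbf 1=w+(\gamma\eta w_j+\gamma\lambda)\mathbf 1 .$$
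This equals $w+\lambda\mathbf 1$ for $\lambda=\gamma\eta w_j/(1-\gamma)$. In the second case, (5) gives $T'_\pi v^\pi=T_\pi v^\pi=v^\pi$. ∎

### B.2 $L_1$ Uncertainty Sets

Put $\eta_{sa}=\delta_{sa}/2$. The *trimmed* RMDP $\mathcal R'$ has the same costs as $\mathcal R$, the discount factors $\gamma'_{sa}=\gamma(1-\eta_{sa})$, and the sets
$$\mathcal P'_{sa}=\{q\in\Delta(S):(1-\eta_{sa})q\le\hat p_{sa}\}.$$

**Lemma 10.** *The RMDP $\mathcal R'$ is submodular and has influence at most $1$. Equation (5) holds for every order whose first state belongs to all successor sets.*

*Proof.* Fix a pair and omit its subscripts. The set $\mathcal P'$ is an interval set containing $\hat p$, so it is submodular. By the proof of Lemma 2, its greedy distribution satisfies $(1-\eta)q'^{\,\pi}(U)=\min\{1-\eta,\hat p(U)\}$ on prefixes. For $\eta=1$, both sides are zero. Thus $(1-\eta)q'^{\,\pi}$ is the vector $x^\pi$ of (2), and (3) gives (5).

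For $q,\tilde q\in\mathcal P'$ we have
$$(1-\eta)(q-\tilde q)\le\hat p-(1-\eta)\tilde q .$$
The right side is non-negative and has mass $\eta$. Taking positive parts and summing shows that the diameter $d'$ of $\mathcal P'$ satisfies $(1-\eta)d'\le\eta$. Therefore
$$\gamma'd'\le\gamma\eta\le1-\gamma+\gamma\eta=1-\gamma' .\qquad∎$$

*Proof of Theorem 2, Item 1.* We show by induction that Algorithm 1 visits the same orders on $\mathcal R$ and on $\mathcal R'$. Let $\pi^t$ be the current order in both runs. Under either (U) or (F), its first state belongs to all successor sets, so (5) holds. Apply Lemma 9(1) under (U) and Lemma 9(2) under (F). The two value vectors differ by a multiple of $\mathbf 1$, so they give the same order $\pi^{t+1}$.

By Lemma 10 and Appendix A, the run on $\mathcal R'$ stops within $3n$ iterations. So does the run on $\mathcal R$, and it returns $v^\star$ by Lemma 3.

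For the lower bound, use the states of Lemma 8 and put $\eta=\delta/2\in(0,1)$. Give $\bot$ and $y_0$ the nominal distribution $\mathbf e_\bot$. For $i\ge1$, give $y_i$ the uniform distribution on $\{y_{i-1},\bot\}$. The trimmed RMC is then the one in Lemma 8, with discount factor $\gamma(1-\eta)$ and
$$\ell=\frac{\max\{0,\frac12-\eta\}}{1-\eta}<h=\frac{\min\{\frac12,1-\eta\}}{1-\eta}.$$
With the costs from that lemma, both runs take at least $n$ iterations. ∎

**Remark (average cost).** Under (U) with $\delta>0$, the trimmed RMDP is defined even for $\gamma=1$. It has discount factor $1-\eta$ and influence at most $1$, so its value vector $w$ is found by solving at most $3n$ discounted MDPs. By (5), the undiscounted operator satisfies $Tw=w+\eta(\max_s w_s)\mathbf 1$. This is the average-cost optimality equation, with gain $\eta\max_s w_s$.

### B.3 $L_\infty$ Uncertainty Sets

The following construction applies to both $L_1$ and $L_\infty$ balls. Let $j$ be a state that belongs to all successor sets, and choose numbers $0\le\eta_{sa}\le\delta_{sa}/4$. Let $\mathcal F_{sa}$ be the set of members of $\mathcal P_{sa}$ that maximize $q_j$.

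The distribution $(1-\eta_{sa})\hat p_{sa}+\eta_{sa}\mathbf e_j$ lies in the ball. Hence $q_j\ge\eta_{sa}$ on $\mathcal F_{sa}$. The *anchored* RMDP $\mathcal R^j$ has the same costs as $\mathcal R$, the discount factors $\gamma(1-\eta_{sa})$, and the sets
$$\mathcal P^j_{sa}=\Big\{\frac{q-\eta_{sa}\mathbf e_j}{1-\eta_{sa}}:q\in\mathcal F_{sa}\Big\}\subseteq\Delta(S).$$

**Lemma 11.** *The RMDP $\mathcal R^j$ is submodular, and (5) holds with $\mathcal R'=\mathcal R^j$ for every order that begins with $j$. If $\delta_{sa}\le4\rho\,\eta_{sa}$ for all pairs, then $\mathcal R^j$ has influence at most $4n\rho$.*

*Proof.* Given an order $\pi$, let $\bar\pi$ be obtained by moving $j$ to the front. Then $q^{\bar\pi}_{sa}\in\mathcal F_{sa}$. If $U$ is a prefix of $\pi$, then $U\cup\{j\}$ is a prefix of $\bar\pi$, so $q^{\bar\pi}_{sa}$ maximizes $q(U\cup\{j\})$. Since $q_j$ is constant on $\mathcal F_{sa}$, it also maximizes $q(U)$ over $\mathcal F_{sa}$. Its image in $\mathcal P^j_{sa}$ is therefore greedy for $\pi$. When $\pi=\bar\pi$, this is (5).

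For both norms, $d_{sa}\le n\delta_{sa}$. The set $\mathcal P^j_{sa}$ has diameter at most $d_{sa}/(1-\eta_{sa})$. So the influence at $(s,a)$ is at most
$$\frac{\gamma n\delta_{sa}}{1-\gamma+\gamma\eta_{sa}}\le4n\rho .\qquad∎$$

Now suppose that all successor sets equal $S$, and use the common value $\eta=\min_{s,a}\delta_{sa}/4$.

> **Algorithm 2: Trying each anchor**
>
> For $j=1,\dots,n$:
>
> 1. Compute the value vector $w$ of $\mathcal R^j$.
> 2. Set $v=w+\frac{\gamma\eta}{1-\gamma}w_j\mathbf 1$.
> 3. If $Tv=v$, return $v$.

**Lemma 12.** *Algorithm 2 returns $v^\star$.*

*Proof.* Only $v^\star$ can pass the test, so it suffices to show that some $j$ produces it. Let $j$ be the first state of $\pi^\star$, and let $w$ be the value vector of the MDP $\mathcal R^j_{\pi^\star}$. Lemmas 3, 9(1) and 11 give
$$v^\star=v^{\pi^\star}=w+\tfrac{\gamma\eta}{1-\gamma}w_j\mathbf 1 .$$
Hence $\operatorname{sort}(w)=\pi^\star$. By Lemma 3 applied to $\mathcal R^j$, the vector $w$ is the value vector of $\mathcal R^j$. ∎

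*Proof of Theorem 2, Item 2.* Assume (U). By Lemma 11 with $\rho=1$, each $\mathcal R^j$ has influence at most $4n$. Algorithm 1 solves it in $O(n^2\log n)$ iterations, so Algorithm 2 solves $O(n^3\log n)$ MDPs in total.

Assume (F). Take $j=1$ and $\eta_{sa}=\delta_{sa}/4$. Every order in the run on $\mathcal R$ begins with state $1$. By Lemmas 11 and 9(2), Algorithm 1 visits the same orders on $\mathcal R$ and on $\mathcal R^1$. The latter has influence at most $4n$, so Algorithm 1 solves $\mathcal R$ in $O(n^2\log n)$ iterations. ∎

### B.4 Strong Polynomiality

*Proof of the last statement of Theorem 2.* Each iteration sorts one vector and builds $nm$ greedy distributions, using $O(n^2m)$ operations. The test in Algorithm 2 has the same cost.

Each MDP passed to the solver is determined by the input, an order and possibly an anchor. The formulas in Lemmas 2 and 11 show that its entries have polynomial bit-length. So does its value vector, which solves a linear system in these entries. Bit-lengths do not accumulate, because only an order is passed from one iteration to the next. The reduction is therefore strongly polynomial.

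Conversely, an MDP is an RMDP with all radii zero. For (F), add a fail state of nominal probability zero. Finally, when $m=1$, each MDP is a linear system, which Gaussian elimination solves in strongly polynomial time. ∎

## C Proof of Theorem 3: Polylogarithmic Dependence on the Influence

We use the polynomial-time algorithm for max-norm contractions, in the form stated in [SP26b, Theorem 10].

**Fact 1.** *Let $b,k\ge0$ be integers, and let $f:[-1,1]^n\to[-1,1]^n$ satisfy $\|f(x)-f(y)\|\le(1-2^{-b})\|x-y\|$. Suppose that an oracle, given a dyadic point $x$ and a precision $\mu$, returns a point of $[-1,1]^n$ with $\mu$ binary places that is within $2^{-\mu}$ of $f(x)$. Then a deterministic algorithm finds a dyadic point within $2^{-k}$ of the fixed point of $f$. Apart from the oracle's own work, it uses $\operatorname{poly}(n+b+k)$ bit operations, including all query and answer bits.*

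Let $b$ be the least integer with $2^b\ge1+nK$.

### C.1 A Contraction Evaluated by One MDP

For each pair, put $r_{sa}(j)=\min_{q\in\mathcal P_{sa}}q_j$. This is the $j$-th entry of the greedy distribution for any order that ends with $j$. For every $q\in\mathcal P_{sa}$, the vector $q-r_{sa}$ is non-negative and has mass
$$\alpha_{sa}=1-r_{sa}(S)\le n\,d_{sa}.$$

For $v\in\mathbb R^n$, let $\Psi(v)$ be the unique solution $u$ of
$$u_s=\min_a\Big\{c(s,a)+\gamma\max_{q\in\mathcal P_{sa}}(q-r_{sa})^\top v+\gamma\,r_{sa}^\top u\Big\}.\tag{6}$$
This is the Bellman equation of an MDP. Its costs are the first two terms, its transitions are $r_{sa}$, and the missing mass goes to a new absorbing state of cost zero. The maximum is attained by the greedy distribution for $\operatorname{sort}(v)$.

**Lemma 13.** *We have $\Psi(v^\star)=v^\star$ and $\|\Psi(v)-\Psi(v')\|\le(1-2^{-b})\|v-v'\|$.*

*Proof.* For $u=v=v^\star$, equation (6) reads $v^\star=Tv^\star$. This proves the first claim.

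Let $u=\Psi(v)$ and $u'=\Psi(v')$. Choose $s$ attaining $\xi=\max_s(u_s-u'_s)$, and let $a$ attain the minimum in (6) for $u'_s$. Then
$$\xi\le\gamma\alpha_{sa}\|v-v'\|+\gamma(1-\alpha_{sa})\,\xi .$$
Since $\gamma\alpha_{sa}/(1-\gamma)\le nK$, this gives
$$\xi\le\frac{nK}{1+nK}\|v-v'\|\le(1-2^{-b})\|v-v'\| .$$
Exchanging $v$ and $v'$ completes the proof. ∎

### C.2 Passing One Gap per Round

Start with $v=v^\pi$ for any order $\pi$, and repeat the following round.

1. Compute $R=2^b\|\Psi(v)-v\|$. If $R=0$, return $v$.
2. Apply Fact 1 with $k=2b+2$ to $f(x)=(\Psi(v+Rx)-v)/R$. Let $\tilde x$ be the output, and put $\tilde v=v+R\tilde x$.
3. Replace $v$ by $v^{\pi}$, where $\pi=\operatorname{sort}(\tilde v)$.

**Lemma 14.** *This procedure returns $v^\star$ after at most $n$ complete rounds.*

*Proof.* By Lemma 13, $R=0$ exactly when $v=v^\star$. Suppose $R>0$ and put $\varepsilon=\|v^\star-v\|$.

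The map $f$ has Lipschitz constant at most $1-2^{-b}$, and $\|f(0)\|=2^{-b}$. So it maps the cube into itself, and Fact 1 applies. Its fixed point is $(v^\star-v)/R$. Since $\|\Psi(v)-v\|\le2\varepsilon$, we have $R\le2^{b+1}\varepsilon$. Therefore
$$\operatorname{sp}(v^\star-\tilde v)\le2\cdot2^{-k}R\le2^{-b}\varepsilon .$$
By Lemma 6, the error $\varepsilon'$ after the round is at most $H\,G(2^{-b}\varepsilon)$.

Suppose $\varepsilon'>0$. Then some positive gap is at most $2^{-b}\varepsilon$. Let $g$ be the largest such gap. We have $\varepsilon'\le nHg<2^bg$, so
$$2^{-b}\varepsilon'<g\le2^{-b}\varepsilon .$$
Thus the number of positive gaps that are at most $2^{-b}$ times the current error has strictly decreased. This can happen at most $n-1$ times. ∎

*Proof of Theorem 3.* By Lemma 14 and Fact 1, the procedure evaluates $\Psi$ at most $\operatorname{poly}(n,b)$ times, where $b=O(\log n+\log(2+K))$. Each evaluation solves one MDP. An oracle answer with $\mu$ binary places is obtained from the exact value by bisection, with $O(\mu+1)$ operations per coordinate. This proves the general statement.

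For $L_1$ and $L_\infty$ sets, each round starts from a vector $v^\pi$, which has polynomial bit-length by Section B.4. Every query has $\operatorname{poly}(n,b)$ bits. Hence all numbers have polynomial bit-length.

Item 1 follows from $H\le1/(1-\gamma)$. For Item 2, put $\rho=\max\delta_{sa}/\min\delta_{sa}$. By Lemma 11, each anchored RMDP in Algorithm 2 has influence at most $4n\rho$. Solve each of them by the procedure above, with $4n\rho$ in place of $K$, and apply Lemma 12. ∎
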